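\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=0.98in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Hc}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\operatorname{KL}}

\title{Agnostic PAC Learning at Every Noise Profile}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a class of binary classifiers of VC dimension $d\ge1$ whose best
member has risk $L^*$. Let $L_\beta\le L^*$ be the largest part of this risk
that lies in a region where the odds of that classifier being right are at
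most $e^\beta$. We show that one learner, given only an i.i.d.\ sample of
size $n$, satisfies for every $0<\beta\le\infty$ and $0<\delta<1$, with
probability at least $1-\delta$,
\[
 L(\widehat h)\le L^*+8\cdot10^4\left(
 \sqrt{\frac{L_\beta D}{n}}+\frac{D}{n\min(\beta,1)}
 +\frac{d}{n\beta}\log\Bigl(e+\frac{n\beta^2L^*}{d}\Bigr)\right),
 \qquad D=d+\log\frac4\delta .
\]
The case $\beta=\infty$ is the bound of Mathiasen, Qian, and Zhivotovskiy
[arXiv:2608.06363]. A multiscale version is minimax optimal under every upper
envelope on $\beta\mapsto L_\beta$, up to universal constants and an additive
term of order $(d/n)(\log\log(n/d))^2$ that is absent in the standard noise
models. In particular, we determine the minimax rate under bounded noise at
every noise level.
\end{abstract}

\section{Introduction}

How fast a VC class can be learned depends both on how often the labels
disagree with the best classifier and on where they do so. Let
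$\Hc\subseteq\{-1,+1\}^{\X}$ have VC dimension at most $d$, where $d\ge1$, and
let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The
risk of a classifier is $L(h)=\Prob(h(X)\ne Y)$. We fix a minimizer
$h^*\in\Hc$ and put $L^*=L(h^*)$.\footnote{As usual, we take for granted the
existence of a minimizer and the measurability of all functions of the data.
The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide universal constants.}
For a confidence level $\delta$, we write $D=d+\log(4/\delta)$.

One line of work measures the noise by $L^*$ alone. Improving on Hanneke,
Larsen, and Zhivotovskiy \cite{HLZ}, Mathiasen, Qian, and Zhivotovskiy
\cite{MQZ} found a learner for which, with probability at least $1-\delta$,
\begin{equation}\label{eq:mqz}
 L(\widehat h)-L^*\lesssim\sqrt{\frac{L^*D}{n}}+\frac Dn .
\end{equation}
By the lower bounds in \cite{DGL}, no better function of $L^*$ is possible.
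Hanneke and Shaeiri \cite{HS} then obtained \eqref{eq:mqz}, even for the
adversarially robust loss, by bagging empirical risk minimizers. Other recent
work treats multiclass problems, partial concepts, and bounded losses
\cite{LHJG,Zou,GQ}.

A second line assumes that $h^*$ is the Bayes classifier and that
$|\E[Y\mid X]|$ is rarely small. Under the bounded noise condition
$|\E[Y\mid X]|\ge\gamma$, Massart and N\'ed\'elec \cite{MN} proved the rate
$(d/(n\gamma))\log(e+n\gamma^2/d)$. Their lower bound of this form carries a
factor $1-\gamma$, so the two separate as the noise vanishes. Under the
condition of Mammen and Tsybakov \cite{MT,Tsy04}, the logarithmic gap left in
\cite{MN} was recently closed by Hanneke, Wang, and Xu \cite{HWX}.

Neither line contains the other, and the better of the two can still be
suboptimal. Suppose that each label is flipped with probability
$(d/n)^{1/10}$. Then \eqref{eq:mqz} gives $(d/n)^{11/20}$ and \cite{MN} gives
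$(d/n)\log(n/d)$, while we shall see that the right rate is $d/n$. This raises
the question of which quantity should stand in place of $L^*$ in
\eqref{eq:mqz}.

Let $\eta(x)=\Prob(Y\ne h^*(X)\mid X=x)$. For $0<\beta<\infty$, call
$g:\X\to[0,1]$ \emph{$\beta$-feasible} if
$\E[(1-\eta)g]\le e^\beta\,\E[\eta g]$, where all functions are evaluated at
$X$. Thus $g$ describes a randomized region on which the odds that $h^*$ is
right are at most $e^\beta$. Define the \emph{noise profile}
\[
 L_\beta=\sup\bigl\{\E[\eta g]:g\text{ is $\beta$-feasible}\bigr\},
 \qquad L_\infty=L^*.
\]
It is defined for every distribution, is nondecreasing, and equals $L^*$ for
all large $\beta$. A sequence $0<\beta_0<\dots<\beta_J=\infty$ with $J\ge1$ is
\emph{admissible} if $\beta_0\le1$ and $\beta_{j+1}\ge2\beta_j$ for all $j<J$.

Our main result is the following.

\begin{theorem}[A PAC bound in terms of the noise profile]\label{thm:pac}
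There is a deterministic, generally improper learner, whose only input is the
sample, with the following property. For every distribution, every $n\ge1$,
every $0<\delta<1$, and every admissible sequence, with probability at least
$1-\delta$,
\begin{equation}\label{eq:pac}
 L(\widehat h)\le L^*+2\cdot10^4\left(
 \beta_0L_{\beta_0}+\frac{\log(4/\delta)}{n\beta_0}
 +\frac dn\sum_{j=0}^{J-1}\left[1+\frac1{\beta_j}
 \log\Bigl(e+\frac{n\beta_j^2L_{\beta_{j+1}}}{d}\Bigr)\right]\right).
\end{equation}
\end{theorem}

In the next statement, $a=L^*-\inf_fL(f)$ is the approximation error of
$\Hc$, the infimum being over all measurable classifiers. The logarithmic
terms are read as zero when $\beta$ or $b$ is infinite.

\begin{corollary}\label{cor:main}
For the same learner, each of the following bounds holds with probability at
least $1-\delta$.
\begin{enumerate}
\item[(i)] For every distribution and every $0<\beta\le\infty$, the bound in
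the abstract.
\item[(ii)] If $|\E[Y\mid X]|\ge\gamma>0$ almost surely and
$b=\log\frac{1+\gamma}{1-\gamma}$, then
\[
 L(\widehat h)-L^*\lesssim\sqrt{\frac{aD}{n\gamma}}+\frac{D}{n\gamma}
 +\frac{d}{nb}\log\Bigl(e+\frac{nb^2L^*}{d}\Bigr).
\]
\item[(iii)] If $\Prob(|\E[Y\mid X]|<\gamma)\le B\gamma^\kappa$ for all
$0<\gamma\le1$, where $B\ge1$ and $\kappa>0$, then
\[
 L(\widehat h)-L^*\le C_{B,\kappa}\left(
 \sqrt{\frac{a^{\kappa/(1+\kappa)}D}{n}}
 +\Bigl(\frac Dn\Bigr)^{\frac{1+\kappa}{2+\kappa}}\right).
\]
\end{enumerate}
\end{corollary}

Part (i) with $\beta=\infty$ gives \cite[Theorem~1]{MQZ}, with $8\cdot10^4$ in
place of $2\cdot10^8$. Part (iii) with $a=0$ gives the rate of \cite{HWX},
whose learner, unlike the one here, is proper. For $a>0$, parts (ii) and (iii)
keep the coefficient one on $L^*$ and have no logarithm under the square root.
Rates of the shape in (iii) appear in the work of Lecu\'e \cite{Lecue} on
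aggregating finitely many classifiers.

We also prove a converse. For a nondecreasing $W:(0,\infty)\to[0,1]$, let
$\varepsilon^*(W)$ be the infimum of those $\varepsilon$ for which every class
of VC dimension at most $d$ has a learner with
$\Prob(L(\widehat h)>L^*+\varepsilon)\le\delta$ whenever $L_\beta\le W(\beta)$
for all $0<\beta<\infty$. This learner may be randomized or improper and may
know $W$ and $\delta$. Put
\[
 R(W)=\frac dn\left(1+\int_0^\infty
 \log\Bigl(1+\frac{n\beta^2W(\beta)}{d}\Bigr)\frac{d\beta}{\beta^2}\right)
 +\inf_{0<\beta\le1}\left(\beta W(\beta)+\frac{\log(1/\delta)}{n\beta}\right).
\]

\begin{theorem}[The minimax rate under a profile constraint]\label{thm:minimax}
Let $0<\delta\le1/100$, $n\ge d+\log(1/\delta)$, and $\ell=\log(16n/d)$. For
every nondecreasing $W:(0,\infty)\to[0,1]$,
\[
 \varepsilon^*(W)\lesssim R(W)+\frac dn\log\ell
 \qquad\text{and}\qquad
 R(W)\lesssim\varepsilon^*(W)+\frac dn(\log\ell)^2 .
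\]
If $W$ takes at most two values on $[1,\infty)$, then
$\varepsilon^*(W)\asymp R(W)$. The learner of Theorem~\ref{thm:pac} attains
all these upper bounds.
\end{theorem}

The condition in the second claim leaves $W$ arbitrary on $(0,1)$. Without it
we do not remove the $\log\ell$ terms. For constant $W$ the integral equals
$\pi\sqrt{nW/d}$, and we recover \eqref{eq:mqz}. The envelope
$W(\beta)=\one\{\beta\ge b\}$ describes exactly the distributions with
$\eta\le\eta_0=1/(1+e^b)$ almost surely. For $0<\eta_0\le1/4$, the minimax
rate under bounded noise is therefore
\[
 \varepsilon^*\asymp\frac{d+\log(1/\delta)}{n}
 +\frac dn\cdot\frac{\log(n/d)}{\log(1/\eta_0)} .
\]
So the realizable rate survives any noise level that is polynomially small in
$d/n$.

The learner is not new. It is the binomial bagging rule of \cite{HS}, which is
closely related to the random restrictions of \cite{MQZ} and uses the suffix
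averaging of Aden-Ali, Cherapanamjeri, Shetty, and Zhivotovskiy \cite{ACSZ}
and the validated threshold of \cite{MQZ}. Our contribution is its analysis
and the lower bound. The leave-one-out bounds of \cite{MQZ,HS} hold for every
labeling, and so cannot profit from the randomness of the labels. The main
new ingredient is Lemma~\ref{lem:union}, which uses this randomness to bound
how much label noise a union of $k$ disagreement sets can fit. Such unions
describe the points on which only a small fraction of the bagged classifiers
disagree with $h^*$.

\section{Unions of hypotheses and a localized leave-one-out bound}
\label{sec:loo}

Here we prove the leave-one-out bound behind Theorem~\ref{thm:pac}, which
Section~\ref{sec:pac} turns into a risk bound. We begin with notation. Let
\[
 m=1-2\eta,\qquad b(x)=\log\frac{1-\eta(x)}{\eta(x)}\in[-\infty,\infty],
 \qquad s_i=Y_ih^*(X_i),\qquad A_f=\{x:f(x)\ne h^*(x)\}.
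\]
Then $\E[s_i\mid X_i]=m(X_i)$ and $a=\E m_-$, where $m_-=\max(-m,0)$. On
$Z_i$, the loss of a classifier $f$ minus that of $h^*$ is
$s_i\one\{X_i\in A_f\}$, so $L(f)-L^*=\E[m\one_{A_f}]$. Rearranging the
definition gives
\begin{equation}\label{eq:feasible}
 g\text{ is $\beta$-feasible}
 \iff \E g\le(1+e^\beta)\E[\eta g]
 \iff \E[mg]\le\tanh(\beta/2)\,\E g .
\end{equation}

For a random variable $U$ and $\sigma>0$, write
$[U]_\sigma=\sigma\log\E e^{U/\sigma}$. This is a form of the exponential
stochastic inequality notation of \cite{KGvE}. The bracket is nonincreasing in
$\sigma$ and satisfies $[cU]_{c\sigma}=c[U]_\sigma$ for $c>0$. H\"older's
inequality, bounding a maximum by a sum, and Markov's inequality give,
respectively,
\begin{gather*}
 [U+U']_{\sigma+\sigma'}\le[U]_\sigma+[U']_{\sigma'},\qquad
 \Bigl[\max_{j\le M}U_j\Bigr]_\sigma\le\max_{j\le M}[U_j]_\sigma+\sigma\log M,\\
 \Prob(U>[U]_\sigma+\sigma u)\le e^{-u}.
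\end{gather*}
None of these requires independence. By Jensen's inequality, a common bound
on the brackets of several variables also holds for their average.

The VC dimension enters the upper bound only through Haussler's packing bound
\cite{Haussler}. For every probability measure $Q$ on $\X$ and
$0<\epsilon\le1$, it provides a subset of $\Hc$ of size at most
\begin{equation}\label{eq:haussler}
 e(d+1)(2e/\epsilon)^d\le(30/\epsilon)^d
\end{equation}
that contains, for each $h\in\Hc$, some $h'$ with $Q(h\ne h')\le\epsilon$.

The next lemma is the main step. The essential point is that its bound does
not depend on $k$.

\begin{lemma}[Noise fitted by a union]\label{lem:union}
Let $0<b<\infty$ and $0\le\omega\le\frac12\tanh(b/2)$. Let $R\subseteq\X$
satisfy $b(x)\ge b$ on $R$ and $\E[\eta\one_R]\le w$. Fix
$T_1,\dots,T_k\subseteq\{1,\dots,r\}$. For $\mathbf h\in\Hc^k$, let
$U(\mathbf h)=\bigcup_{j=1}^k\{i\in T_j:X_i\in A_{h_j}\}$, and set
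\[
 G=\frac1k\max_{\mathbf h\in\Hc^k}
 \sum_{i\in U(\mathbf h),\,X_i\in R}(\omega-s_i).
\]
Then
\begin{equation}\label{eq:union}
 [G]_{5/b}\le26d\left(1+\frac1b\log\Bigl(e+\frac{rb^2w}{d}\Bigr)\right).
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta_b=1/(1+e^b)$, so that $\eta\le\eta_b$ on $R$. Generate the labels of
the points in $R$ in two stages. First mark the index $i$ with probability
$\eta(X_i)/\eta_b$. Then set $s_i=-1$ with probability $\eta_b$ if $i$ is
marked, and set $s_i=1$ in all other cases. This leaves the law of the sample
unchanged. The number $N$ of marked indices is binomial with mean at most
$2e^brw$. Unmarked indices contribute negative terms, and hence
\[
 kG\le\max_{\mathbf h}\sum_{i\in U(\mathbf h),\ i\text{ marked}}\xi_i,
 \qquad
 \xi_i=\tfrac12\tanh(b/2)-s_i=2\cdot\one\{s_i=-1\}-\tfrac12-\eta_b .
\]

Condition on the inputs and the marks. The marked $\xi_i$ are then i.i.d.,
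have range of length two, and satisfy $|\E\xi_i|=\frac12\tanh(b/2)\le b/4$.
Since $e^{b/2}-1\le\frac b4(1+e^{b/2})\le\frac b8(3+e^b)$ and
$\eta_b(3+e^b)=1+2\eta_b$, we also have
\begin{equation}\label{eq:base}
 \log\E e^{b\xi_i/4}\le\eta_b(e^{b/2}-1)-\frac b8(1+2\eta_b)\le0 .
\end{equation}

Let $\rho_l=4^{-l}d/b^2$ for $l\ge0$, and let $H=\log(1+30Nb^2/d)$. By
\eqref{eq:haussler}, $\Hc$ has a cover $\Hc_l\subseteq\Hc$ of radius $\rho_l$
in the Hamming distance on the marked indices, with
$\log|\Hc_l|\le d(H+l\log4)$. When $\rho_l\ge N$, one hypothesis suffices.
Given $\mathbf h$, start at a level where $\rho_l<1$, so that the cover is
exact. Descend one level at a time, replacing each of the $k$ coordinates by a
fixed nearest neighbor in the coarser cover. This gives tuples
$\mathbf h^{l}\in\Hc_l^k$, and $\mathbf h^l$ determines $\mathbf h^{l-1}$.

By \eqref{eq:base}, the maximum of the sums over $U(\mathbf h^0)$ has bracket
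at most $4kdH/b$ at scale $4/b$. For $l\ge1$, the sets $U(\mathbf h^l)$ and
$U(\mathbf h^{l-1})$ differ in at most $k\rho_{l-1}$ marked indices. By
Hoeffding's lemma, the largest increment at level $l$ has bracket, at scale
$\sigma_l=2^{-l}/b$, at most
\[
 k\rho_{l-1}\Bigl(\frac b4+\frac1{2\sigma_l}\Bigr)+\sigma_lkd(H+l\log4)
 =\frac{kd}{b}\Bigl(4^{-l}+2^{-l}(2+H+l\log4)\Bigr).
\]
The scales add up to at most $5/b$, and the bounds add up to at most
$(kd/b)(5H+5.2)$. Conditionally, therefore,
$\E e^{kbG/5}\le(3+90Nb^2/d)^{kd}$, and Jensen's inequality gives
\[
 \E\bigl[e^{bG/5}\bigm|\text{inputs and marks}\bigr]\le(3+90Nb^2/d)^d .
\]

It remains to average over $N$. A binomial variable satisfies
$\E N^j\le\E N\cdot\E(1+N)^{j-1}$, so $\|N\|_d\le\E N+d$ by induction.
Minkowski's inequality and $3+90b^2\le180e^b$ now give
\[
 \E e^{bG/5}\le\bigl(180e^b(1+z)\bigr)^d,\qquad z=rb^2w/d .
\]
Since $\log(180(1+z))\le5.2\log(e+z)$, this proves \eqref{eq:union}.
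\end{proof}

\begin{remark}[Earlier forms of these ideas]
Parts of this section have precedents.
\begin{itemize}
\item For $k=1$ and $b\le1$, Lemma~\ref{lem:union} is an offset process bound
in the sense of \cite{LRS}, of the order found in \cite{MN}; see also
\cite{ZH}. The marking is the familiar description of bounded noise as uniform
noise in which some flips are undone.
\item Splitting $\X$ into regions of geometrically spaced margins is the idea
behind \cite{HWX}. Their algorithm has to locate these regions. Here they
occur only in the analysis.
\item The comparison of retained and omitted points through a Rademacher
average is due to \cite[Lemma~2.1]{MQZ}, and Lemma~\ref{lem:l2} below is an
$\ell_2$ version of it. In \cite{HS} it is combined with a truncation of the
loss, and undoing that truncation costs a multiple of $L^*$. We truncate the
disagreement with $h^*$ instead, and only where $h^*$ is reliable.
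\end{itemize}
\end{remark}

From now until the end of the proof of Theorem~\ref{thm:pac}, fix an
admissible sequence. Write $\beta=\beta_0$ and $V=4L_\beta$, and let $\Phi$ be
the sum over $j$ in \eqref{eq:pac}. Note that $\Phi\ge1/\beta$. We first
isolate the region on which Lemma~\ref{lem:union} will not be used.

\begin{lemma}[The core]\label{lem:core}
There is $t\in[\tanh(\beta/2),1]$ such that $K=\{x:m(x)<t\}$ satisfies
$\Prob(X\in K)\le V$ and $\E(t-m)_+\le tV$. In particular, $t\ge0.46\beta$,
$\E m_-\le tV$, and
\begin{equation}\label{eq:bernstein}
 \E g\le V+\E[mg]/t\qquad\text{for every }g:\X\to[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=\tanh(\beta/2)$. As $\beta\le1$, we have $\gamma\ge0.46\beta$, and
\eqref{eq:feasible} shows that every $\beta$-feasible $g$ has $\E g\le V$. The
function $v\mapsto\E[(m-\gamma)\one\{m<v\}]$ is nondecreasing and left
continuous on $[\gamma,1]$, and it is nonpositive at $\gamma$. Let $t$ be the
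largest point at which it is nonpositive. Then $\one_K$ is feasible, so
$\Prob(X\in K)\le V$.

If $\E[(m-\gamma)\one\{m\le t\}]\ge0$, choose $\theta\in[0,1]$ so that
$g=\one_K+\theta\one\{m=t\}$ has $\E[(m-\gamma)g]=0$. This $g$ is feasible,
and $\E(t-m)_+=\E[(t-m)g]=(t-\gamma)\E g\le tV$. Otherwise, maximality forces
$t=1$. Then $g\equiv1$ is feasible and $\E(1-m)=2L^*=2L_\beta\le V$. Finally,
\eqref{eq:bernstein} follows from $\E[(t-m)g]\le\E(t-m)_+$.
\end{proof}

Let $k=\lceil18t/\beta\rceil$. Then $k\ge9$ and $18/\beta\le k/t\le21/\beta$.
For $p\in[0,1]$, define
\[
 \psi(p)=\frac2k\Bigl(1-(1-p/2)^k\Bigr),\qquad
 F(x,p)=p-\one\{x\notin K\}\,\psi(p).
\]
We have $0\le\psi(p)\le\min(p,2/k)$. Thus $F$ takes values in $[0,1]$, is
linear in $p$ on $K$, and is a convex majorant of $(p-2/k)_+$ off $K$. Its
derivatives in $p$ satisfy
\begin{equation}\label{eq:derivatives}
 0\le F'\le1,\qquad 0\le F''\le k/2,\qquad
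 F'(x,p)^2\le k\psi(p)/2\quad\text{for }x\notin K .
\end{equation}
The last inequality holds because $F'=1-(1-p/2)^{k-1}\le k\psi(p)/2$ off $K$.

Fix an empirical risk minimization rule over $\Hc$ that ignores the order of
its input. For a sample $S$ and a set $T$ of its indices, let $h_T$ be the
output on $(Z_i)_{i\in T}$. With $T$ uniform among all sets of indices, put
\[
 p(x;S)=\Prob_T(x\in A_{h_T}).
\]
Let $S_r=(Z_1,\dots,Z_r)$, and let $S_r^{-i}$ be $S_r$ without $Z_i$. For
uniform $T\subseteq\{1,\dots,r\}$, write
\[
 p_i=\Prob_T(X_i\in A_{h_T}\mid i\notin T)=p(X_i;S_r^{-i}),\qquad
 q_i=\Prob_T(X_i\in A_{h_T}\mid i\in T).
\]

\begin{lemma}\label{lem:l2}
For every sample, $\sum_{i=1}^rs_iq_i\le0$ and
$\sum_{i=1}^r(p_i-q_i)^2\le200d$.
\end{lemma}

\begin{proof}
The first sum is $2\E_T\sum_{i\in T}s_i\one\{X_i\in A_{h_T}\}$. It is
nonpositive because $h_T$ makes no more mistakes on $T$ than $h^*$ does.

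Let $\Delta_i=p_i-q_i$, and assume $\Delta\ne0$. Let $\varepsilon_i=1$ if
$i\notin T$ and $\varepsilon_i=-1$ otherwise. Then
$\Delta_i=2\E_T[\varepsilon_i\one\{X_i\in A_{h_T}\}]$, so
\[
 \|\Delta\|_2^2\le2\E_\varepsilon\max_{h\in\Hc}
 \sum_{i=1}^r\varepsilon_i\Delta_i\one\{X_i\in A_h\}.
\]
Chain through the covers of radius $4^{-l}$ given by \eqref{eq:haussler} for
the measure with mass $\Delta_i^2/\|\Delta\|_2^2$ at $X_i$, starting from a
single hypothesis at $l=0$. Level $l$ has at most $(30\cdot4^l)^d$ increments,
each of Euclidean norm at most $2^{1-l}\|\Delta\|_2$. The maximal inequality
for Rademacher sums and concavity of the square root bound the expected
maximum by
\[
 \|\Delta\|_2\sum_{l\ge1}2^{1-l}\sqrt{2d\log(30\cdot4^l)}
 \le2\|\Delta\|_2\sqrt{2d\log480}.
\]
Hence $\|\Delta\|_2^2\le32d\log480<200d$.
\end{proof}

\begin{theorem}[The localized leave-one-out bound]\label{thm:loo}
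For $1\le r\le n$, the sum $\Lambda_r=\sum_{i=1}^rs_iF(X_i,p_i)$ satisfies
\[
 [\Lambda_r]_{21/\beta}\le\beta rV/9+2152\,d\Phi .
\]
\end{theorem}

\begin{proof}
Taylor's formula, \eqref{eq:derivatives}, and the inequality between the
arithmetic and geometric means give
\begin{align*}
 |F(X_i,p_i)-F(X_i,q_i)|
 &\le\frac tkF'(X_i,q_i)^2+\Bigl(\frac k{4t}+\frac k4\Bigr)(p_i-q_i)^2\\
 &\le\frac tk\one\{X_i\in K\}+\frac t2\one\{X_i\notin K\}\psi(q_i)
 +\frac k{2t}(p_i-q_i)^2 .
\end{align*}
By the first part of Lemma~\ref{lem:l2},
$\sum_is_iF(X_i,q_i)\le-\sum_{i:X_i\notin K}s_i\psi(q_i)$. Let $N_K$ be the
number of sample points in $K$. The second part of that lemma then yields
\begin{equation}\label{eq:loo-split}
 \Lambda_r\le\frac{\beta N_K}{18}+\frac{2100d}{\beta}+G',\qquad
 G'=\sum_{i:X_i\notin K}\Bigl(\frac t2-s_i\Bigr)\psi(q_i).
\end{equation}
Since $[N_K]_1\le(e-1)rV$, we have $[\beta N_K/18]_{1/\beta}\le\beta rV/9$. It
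is therefore enough to show that $[G']_{20/\beta}\le52d\Phi$. If $t=1$, then
$s_i=1$ almost surely off $K$ and $G'\le0$. So assume $t<1$.

The weights $\psi(q_i)$ depend on all the labels. To deal with this, draw
independent uniform sets $T_1,\dots,T_k$. Given the sample, the index $i$
belongs to $U(h_{T_1},\dots,h_{T_k})$ with probability
$1-(1-q_i/2)^k=k\psi(q_i)/2$. Therefore
\begin{equation}\label{eq:as-union}
 G'=\frac2k\,\E_{T_1,\dots,T_k}
 \sum_{i\in U(h_{T_1},\dots,h_{T_k}),\,X_i\notin K}\Bigl(\frac t2-s_i\Bigr).
\end{equation}
Off $K$ we have $b(x)\ge\log\frac{1+t}{1-t}\ge\beta_0$. Partition
$\X\setminus K$ into the layers
$R_j=\{x\notin K:\beta_j\le b(x)<\beta_{j+1}\}$, $0\le j<J$, and add the
points with $b(x)=\infty$ to the last one. For $j<J-1$, the indicator of $R_j$
is $\beta_{j+1}$-feasible. Hence $\E[\eta\one_{R_j}]\le L_{\beta_{j+1}}$ for
every $j$.

Let $G_j$ be the variable of Lemma~\ref{lem:union} for $R_j$, $\omega=t/2$,
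and $b=\max(\beta_j,\log\frac{1+t}{1-t})$. The right side of
\eqref{eq:union} is nonincreasing in $b$, because $\log(e+z)\ge2z/(e+z)$ for
$z\ge0$. Thus, for fixed $T_1,\dots,T_k$, the bracket $[G_j]_{5/\beta_j}$ is
at most $26d$ times the $j$th term of $\Phi$. By \eqref{eq:as-union},
$G'\le2\E_{T_1,\dots,T_k}\sum_jG_j$. Since $\sum_j5/\beta_j\le10/\beta$, we
obtain $[G']_{20/\beta}\le52d\Phi$.
\end{proof}

\section{From the leave-one-out bound to a PAC bound}\label{sec:pac}

Let $\nu=\lfloor n/3\rfloor\ge1$. We analyze the following form of the learner
of \cite{HS}. It does not use $\beta$, $t$, $k$, or $F$.

\begin{algorithm}[H]
\caption{Binomial bagging with a validated threshold.}\label{alg:main}
\begin{algorithmic}[1]
\STATE Compute $\pi(x)=\Prob_{r,T}(h_T(x)=1)$, where $r$ is uniform on
$\{\nu,\dots,2\nu-1\}$ and $T$ is a uniform subset of $\{1,\dots,r\}$.
\STATE For $\theta\in[0,1]$, let $f_\theta(x)=1$ if $\pi(x)\ge\theta$, and
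$f_\theta(x)=-1$ otherwise.
\STATE Return an $f_\theta$ with the fewest mistakes on
$Z_{2\nu+1},\dots,Z_{3\nu}$, breaking ties in a fixed way.
\end{algorithmic}
\end{algorithm}

The score $\pi$ takes finitely many values, so the classifiers $f_\theta$ form
a finite chain in the pointwise order. Put
$\bar p(x)=\nu^{-1}\sum_{r=\nu}^{2\nu-1}p(x;S_r)$. Then $\pi=\bar p$ where
$h^*=-1$, and $\pi=1-\bar p$ where $h^*=1$.

\subsection{A good threshold by suffix averaging}

We use the pair of martingales from \cite{ACSZ,MQZ}. What changes is the
variance, which is now controlled by $V$ through \eqref{eq:bernstein} and not
by $L^*$. Let $\lambda=\beta/30$ and $F_r=F(X_r,p(X_r;S_{r-1}))\in[0,1]$. In
this subsection, sums over $r$ run from $\nu+1$ to $2\nu$.

\begin{lemma}[Backward step]\label{lem:reverse}
We have $\bigl[\sum_r\bigl((s_r-\lambda)F_r-\Lambda_r/r\bigr)\bigr]_{1/\lambda}\le0$.
\end{lemma}

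\begin{lemma}[Forward step]\label{lem:forward}
We have
\[
 \Bigl[\sum_r\Bigl(\E[(m(X_r)-3\lambda)F_r\mid S_{r-1}]
 -(s_r-\lambda)F_r\Bigr)\Bigr]_{1/\lambda}\le0 .
\]
\end{lemma}

\begin{theorem}[The risk of the best threshold]\label{thm:threshold}
Let $u>0$ and $\Gamma=(1510\,d\Phi+75u/\beta)/\nu$. With probability at least
$1-e^{-u}$,
\[
 \min_\theta L(f_\theta)\le L^*+\beta V+2.4\,\Gamma .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Since $\sum_r1/r\le0.7$, Theorem~\ref{thm:loo} gives
$[\sum_r\Lambda_r/r]_{15/\beta}\le\beta\nu V/9+1510d\Phi$. Adding the two
lemmas raises the scale to $75/\beta$. Hence, with probability at least
$1-e^{-u}$,
\[
 \frac1\nu\sum_r\E[(m(X_r)-\beta/10)F_r\mid S_{r-1}]\le\beta V/9+\Gamma .
\]
We work on this event, and expectations below are over a fresh point $X$. The
map $p\mapsto(m(x)-\beta/10)F(x,p)$ is linear for $x\in K$. It is convex for
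$x\notin K$, where $m(x)\ge t>\beta/10$. By Jensen's inequality,
$\bar F=F(X,\bar p(X))$ satisfies $\E[(m-\beta/10)\bar F]\le\beta V/9+\Gamma$.
Apply \eqref{eq:bernstein} to $\bar F$ and use $\beta/(10t)\le0.22$ to get
\begin{equation}\label{eq:surrogate}
 \E[m\bar F]\le1.3\,(\beta V/9+\beta V/10+\Gamma)\le0.28\,\beta V+1.3\,\Gamma .
\end{equation}

Let $\tau=2/k\le2/9$, and draw $\theta$ uniformly from $[\tau,1-\tau]$. For
either value of $h^*(x)$, the probability that $f_\theta(x)\ne h^*(x)$ is
$c(\bar p(x))/(1-2\tau)$, where $c(p)=\min((p-\tau)_+,1-2\tau)$. Off $K$ we
have $m>0$ and $c(p)\le F(x,p)$. On $K$ we have
$F(x,p)-2\tau\le c(p)\le F(x,p)$. It follows that
\[
 (1-2\tau)\bigl(\E_\theta L(f_\theta)-L^*\bigr)=\E[m\,c(\bar p)]
 \le\E[m\bar F]+2\tau\E m_-\le\E[m\bar F]+2\beta V/9,
\]
where we used $\E m_-\le tV$ and $t/k\le\beta/18$. The theorem follows from
\eqref{eq:surrogate} and $1/(1-2\tau)\le1.8$.
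\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:reverse}]
Let $\mathcal R_r$ consist of the events determined by $S_{2\nu}$ that are
invariant under permutations of the first $r$ observations. These
$\sigma$-algebras decrease in $r$. The variables $s_r$, $F_r$, and $\Lambda_r$
are $\mathcal R_{r-1}$-measurable, and exchangeability gives
$\E[s_rF_r\mid\mathcal R_r]=\Lambda_r/r$. Since $F_r^2\le F_r$ and
$e^{x-x^2}\le1+x$ for $|x|\le1/2$,
\[
 \E\bigl[e^{\lambda(s_r-\lambda)F_r}\bigm|\mathcal R_r\bigr]
 \le1+\lambda\Lambda_r/r\le e^{\lambda\Lambda_r/r}.
\]
Now condition successively on $\mathcal R_{\nu+1},\dots,\mathcal R_{2\nu}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:forward}]
We have $(s_r-\lambda)^2F_r^2\le2F_r$, and $e^{-x}\le1-x+x^2$ for $|x|\le1$.
Moreover, $F_r$ does not depend on $Y_r$. Hence
\[
 \E\bigl[e^{-\lambda(s_r-\lambda)F_r}\bigm|S_{r-1}\bigr]
 \le\exp\bigl(-\lambda\E[(m(X_r)-3\lambda)F_r\mid S_{r-1}]\bigr).
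\]
Now condition successively on $S_{2\nu-1},\dots,S_\nu$.
\end{proof}

\subsection{Selecting the threshold}

The validation bound in \cite[Lemma~3.3]{MQZ} costs a term of order
$\sqrt{L^*\log(1/\delta)/n}$, which is too large here. We need a version that
depends on the disagreement with a reference threshold.

\begin{lemma}\label{lem:validation}
Let $\mathcal T$ be a fixed finite chain of classifiers, let
$f_\circ\in\mathcal T$, and let $0<\alpha\le1/2$. If $\widehat h$ minimizes
the empirical risk over $\mathcal T$ on $\nu$ i.i.d.\ observations, then with
probability at least $1-3e^{-u}$,
\[
 L(\widehat h)\le L(f_\circ)+\alpha\Prob(\widehat h(X)\ne f_\circ(X))
 +\frac{8u}{\alpha\nu}.
\]
\end{lemma}

\begin{proof}
Let $g_f(x,y)=yf_\circ(x)\one\{f(x)\ne f_\circ(x)\}$, which is the loss of $f$
minus that of $f_\circ$. Since $\sum_ig_{\widehat h}(Z_i)\le0$, it suffices by
Markov's inequality to prove $\E e^{\alpha\Xi/8}\le3$, where
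\[
 \Xi=\max_{f\in\mathcal T}\sum_{i=1}^\nu
 \bigl(\E g_f-\alpha\E g_f^2-g_f(Z_i)\bigr).
\]
Put $\widetilde g_f=g_f-\frac\alpha2g_f^2$. For an independent copy $Z_i'$ of
$Z_i$,
\[
 g_f(Z_i')-\alpha g_f(Z_i')^2-g_f(Z_i)
 =\widetilde g_f(Z_i')-\widetilde g_f(Z_i)
 -\tfrac\alpha2\bigl(g_f(Z_i')^2+g_f(Z_i)^2\bigr).
\]
Apply Jensen's inequality to the copies, exchange $Z_i$ and $Z_i'$ according
to independent signs $\varepsilon_i$, and use the Cauchy--Schwarz inequality.
This gives $\E e^{\alpha\Xi/8}\le\E e^{\alpha\Xi'/4}$, where
\[
 \Xi'=\max_{f\in\mathcal T}\sum_{i:f(X_i)\ne f_\circ(X_i)}
 \Bigl(\varepsilon_ic_i-\frac\alpha2\Bigr),
 \qquad c_i=Y_if_\circ(X_i)-\frac\alpha2 .
\]
On each side of $f_\circ$ in the chain, the sets $\{f\ne f_\circ\}$ are
nested. Given the data, the sums above are therefore partial sums of one of
two random walks. As $c_i^2\le2$, each step satisfies
$\E\exp(\frac\alpha2(\varepsilon_ic_i-\frac\alpha2))\le1$. The maximal
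inequality for nonnegative supermartingales gives
$\Prob(\Xi'>x)\le2e^{-\alpha x/2}$ for $x\ge0$. Integrating, we get
$\E e^{\alpha\Xi'/4}\le3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pac}]
For $n<50$ the right side of \eqref{eq:pac} exceeds one, and any output will
do. For $n\ge50$ we run Algorithm~\ref{alg:main}, and $\nu\ge0.32n$. Let
$u=\log(4/\delta)$ and $\mathcal E(f)=L(f)-L^*$. Condition on $S_{2\nu}$, let
$f_\circ$ be the threshold classifier of smallest risk, and apply
Lemma~\ref{lem:validation} with $\alpha=\beta/10$. Its conclusion and that of
Theorem~\ref{thm:threshold} both hold with probability at least $1-\delta$.

Applying \eqref{eq:bernstein} to the indicators of $A_{\widehat h}$ and
$A_{f_\circ}$ gives
\[
 \Prob(\widehat h(X)\ne f_\circ(X))
 \le2V+\bigl(\mathcal E(\widehat h)+\mathcal E(f_\circ)\bigr)/t .
\]
We substitute this into Lemma~\ref{lem:validation} and use $\alpha/t\le0.22$:
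\[
 \mathcal E(\widehat h)
 \le1.3\left(1.22\,(\beta V+2.4\,\Gamma)+0.2\,\beta V+\frac{80u}{\beta\nu}\right)
 \le8\beta L_\beta+\frac{5800\,d\Phi+400u/\beta}{\nu}.
\]
Since $\nu\ge0.32n$, this implies \eqref{eq:pac}.
\end{proof}

\begin{remark}[Polynomially many oracle calls]
One may replace $\pi$ by an average over $n^2$ independent draws of $(r,T)$.
By the bounded differences inequality, with probability at least $1-e^{-u}$
this moves $\bar p$ by at most $(1+\sqrt u)/n$ in $L_1$. As $F$ is
$1$-Lipschitz, \eqref{eq:surrogate} changes by at most the same amount, and
the later steps are unaffected. So Theorem~\ref{thm:pac} holds, with another
constant, for a randomized learner that calls an empirical risk minimizer
$n^2$ times.
\end{remark}

\subsection{Consequences under margin conditions}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) Let $\beta_0=\min(1,\beta/2,\sqrt{D/(nL_\beta)})$. Use the sequence
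$(\beta_0,\beta,\infty)$, or $(\beta_0,\infty)$ if $\beta=\infty$. Since
$\log(e+z)\le1+z/e$, the expression in parentheses in \eqref{eq:pac} is at
most
\[
 \Bigl(1+\frac1e\Bigr)\beta_0L_\beta+\frac{D}{n\beta_0}+\frac{2d}n
 +\frac d{n\beta}\log\Bigl(e+\frac{n\beta^2L^*}d\Bigr).
\]
Now use $\beta_0L_\beta\le\sqrt{L_\beta D/n}$ and
$D/(n\beta_0)\le\sqrt{L_\beta D/n}+2D/(n\min(\beta,1))$.

(ii) Note that $|m(X)|=|\E[Y\mid X]|$. Take $\beta=b/2\ge\gamma$ in (i). It
suffices to show that $L_\beta\le3a/\gamma$. If $\gamma=1$, then $L^*=a$.
Otherwise, let $g$ be $\beta$-feasible, so that
$\E[g(1-\eta-e^\beta\eta)]\le0$. The factor $1-\eta-e^\beta\eta$ is at least
$(e^\beta-1)\eta$ where $m\ge\gamma$, and at least $-m_--(e^\beta-1)$ where
$m<0$. Since $\Prob(m<0)\le a/\gamma$ and $e^\beta-1\ge\gamma$,
\[
 \E[\eta g]\le\frac a{e^\beta-1}+2\Prob(m<0)\le\frac{3a}\gamma .
\]

(iii) Let $\beta\le\gamma\le1$. By \eqref{eq:feasible}, a $\beta$-feasible $g$
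has $\E[mg]\le\frac\gamma2\E g$, whence
\[
 \tfrac\gamma2\,\E g\le\E(\gamma-m)_+\le\gamma\Prob(|m|<\gamma)+2a .
\]
Taking $\gamma=\max(\beta,a^{1/(1+\kappa)})$ gives
$L_\beta\le w(\beta):=6B\max(\beta,a^{1/(1+\kappa)})^\kappa$. We may assume
$D\le n$. Choose $\beta_0\le1$ with $n\beta_0^2w(\beta_0)=D$, let
$\beta_j=2^j\beta_0$ as long as this is at most one, and end with $\infty$.
Then $L_{\beta_{j+1}}\le w(2\beta_j)\le2^{\kappa(j+1)}w(\beta_0)$ for all $j$.
For the last $j$ this holds because $w(2\beta_j)\ge1$. The $j$th logarithm in
\eqref{eq:pac} is thus at most $(2+\kappa)(j+1)+D/d$, and the excess risk is
$\lesssim(1+\kappa)D/(n\beta_0)$. Finally,
\[
 \frac D{n\beta_0}=\max\left(
 \sqrt{\frac{6Ba^{\kappa/(1+\kappa)}D}n},\
 (6B)^{\frac1{2+\kappa}}\Bigl(\frac Dn\Bigr)^{\frac{1+\kappa}{2+\kappa}}\right).
 \qedhere
\]
\end{proof}

\section{The minimax rate}

We now prove Theorem~\ref{thm:minimax}, whose assumptions are in force
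throughout. The main task is to show that the costs of different noise levels
add up within one class of VC dimension $d$. We do this by placing one noise
level on each level of a tree. A tree of depth one is close to the sparse
construction of \cite{MN}.

We use three standard facts. Realizable distributions satisfy every profile
constraint, so the realizable lower bounds of \cite{BEHW,EHKV} give
\begin{equation}\label{eq:realizable}
 \varepsilon^*(W)\gtrsim(d+\log(1/\delta))/n .
\end{equation}
By Fano's inequality, if $\KL(P_c\|P_0)\le\kappa$ for $c=1,\dots,M$, then a
uniformly chosen $c$ is identified with probability at most
$(\kappa+\log2)/\log M$. By the Bretagnolle--Huber inequality, any test
between $P$ and $Q$ errs with probability at least $\frac14e^{-\KL(P\|Q)}$
under one of them. For the last two facts, see \cite[Chapter~2]{Tsy09}.

Our examples have $\eta\le1/2$ everywhere, and then
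\begin{equation}\label{eq:profile-check}
 L_\beta\le\Prob(b(X)<2\beta).
\end{equation}
Indeed, let $A=\{x:b(x)<2\beta\}$. The function $1-\eta-e^\beta\eta$ is at
least $-(e^\beta-1)\eta$ on $A$ and at least $(e^\beta-1)\eta$ off $A$. A
$\beta$-feasible $g$ therefore has
$\E[\eta g\one_{A^c}]\le\E[\eta g\one_A]\le\Prob(X\in A)/2$.

Write $z(\beta)=n\min(\beta,1)^2W(\beta)/d$ and $E=n\varepsilon^*(W)/d$.

\begin{lemma}[Trees]\label{lem:tree}
Let $0<\beta_1<\dots<\beta_J<\infty$. Let $M_1,\dots,M_J$ be integers such that
$\log M_1\ge8$, $\log M_j\ge8(1+\beta_j)(j+\log(1+\beta_j))$ for $j\ge2$, and
$(M_1\cdots M_j)^3\le e^{30}z(\beta_j)$ for all $j$. Then
\[
 E\gtrsim\sum_{j=1}^J\frac{\log M_j}{\beta_j}.
\]
\end{lemma}

\begin{proof}
Take $d$ copies of the rooted tree in which each node of level $j-1$ has $M_j$
children. The instance space consists of their nodes of levels $1,\dots,J$ and
one more point $x_0$. A hypothesis chooses a path from the root to a leaf in
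each copy, and equals $1$ exactly on these paths. No two nodes of one copy are
shattered, and $x_0$ has a constant label. So the VC dimension is at most $d$.

Put $b_j=2\beta_j$, $\bar b_j=\min(b_j,1)$, and $N_j=M_1\cdots M_j$. Give each
node of level $j$ the mass
\[
 \mu_j=\frac{e^{-30}\log M_j}{4nb_j\bar b_j},
\]
and flip its label under $h^*$ with probability $1/(1+e^{b_j})$. The total
mass of level $j$ is
$dN_j\mu_j\le e^{-30}N_j^2W(\beta_j)/z(\beta_j)\le2^{-j}W(\beta_j)$. The
remaining mass goes to $x_0$, which has no noise. By \eqref{eq:profile-check},
$L_\beta\le W(\beta)$ for every $\beta$.

Draw $h^*$ uniformly, and suppose for now that the sample size is Poisson with
mean $4n$. Given $h^*$, the numbers $n_v^+$ and $n_v^-$ of positive and
negative observations at the nodes $v$ are independent Poisson variables. At a
node of level $l$, the likelihood ratio of being on the path to being off it
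is $\exp(b_l(n_v^+-n_v^-))$. Fix a copy, and let $\zeta_l$ be this ratio at the
true node of level $l$. Let $\alpha_l=\bar b_l/b_l$. Using
$\tanh(b_l/2)\le\bar b_l$ and $e^x\le1+x+x^2$ for $|x|\le1$, we find
\[
 \E\log\zeta_l\le4n\mu_lb_l\bar b_l\le\tfrac18\log M_l,\qquad
 \log\E\zeta_l^{\alpha_l}\le8n\mu_l\bar b_l^2\le\tfrac14\alpha_l\log M_l .
\]
Since $\log_+x\le x^\alpha/\alpha$ and $1/\alpha_l\le2(1+\beta_l)$, the
assumption on $M_l$ gives, for $l\ge2$,
\begin{equation}\label{eq:deep}
 \E\log_+(2\zeta_l/M_l)\le\frac2{\alpha_l}M_l^{-3\alpha_l/4}\le4e^{-3l}.
\end{equation}

Now fix a level $j$. Condition on the paths in the other copies and on this
path down to level $j-1$. Let $P_c$ be the law of the data when the path
continues through the child $c$. Let $P_0$ be the law when all nodes of levels
$j,\dots,J$ in this copy are off the path. Then $dP_c/dP_0$ is the average,
over all continuations through $c$, of the product of their likelihood ratios.
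Under $P_c$, the ratios off the true path are independent with mean one. A
uniform continuation follows the true path down to level $i$ with probability
$1/(M_{j+1}\cdots M_i)$. Given the true path and the data on it, the
conditional mean of $dP_c/dP_0$ is thus at most
\[
 \zeta_j\sum_{i=j}^J\prod_{l=j+1}^i\frac{\zeta_l}{M_l}
 \le2\zeta_j\prod_{l>j}\max\Bigl(1,\frac{2\zeta_l}{M_l}\Bigr).
\]
Jensen's inequality and \eqref{eq:deep} give
$\KL(P_c\|P_0)\le\frac18\log M_j+1$. By Fano's inequality, with probability at
least $1/2$ the learner disagrees with $h^*$ somewhere on level $j$ of this
copy. Such a disagreement adds at least
$\mu_j\tanh\beta_j\gtrsim(\log M_j)/(n\beta_j)$ to the excess risk.

The weighted fraction of pairs of a copy and a level at which this happens has
mean at least $1/2$. It is therefore at least $1/4$ with probability at least
$1/3$. The Poisson sample has fewer than $n$ points with probability at most
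$(4e^{-3})^n<1/5$. Apply the above to a learner that reads only the first $n$
points. For some $h^*$, its excess risk is
$\gtrsim(d/n)\sum_j(\log M_j)/\beta_j$ with probability at least
$2/15>\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $u=\log(1/\delta)$ and $y(\beta)=n\beta^2W(\beta)/d$, and let $I$ be the
integral in $R(W)$. When $W$ takes at most two values on $[1,\infty)$, choose
$B\ge1$ such that $W$ is constant on $[1,B)$ and on $(B,\infty)$.

\smallskip\noindent\emph{The upper bounds.}
Since $y$ is nondecreasing,
\begin{equation}\label{eq:dyadic}
 \frac{\log(1+y(\beta))}{2\beta}
 \le\int_\beta^{2\beta}\log(1+y(v))\frac{dv}{v^2}\le I .
\end{equation}
Let $\beta_0\le1$ be the largest power of two with
$n\beta_0^2W(\beta_0)\le d+u$. We claim that $(d+u)/(n\beta_0)\lesssim R(W)$.
This is clear if $\beta_0=1$. Otherwise $y(2\beta_0)>1$, so
$I\gtrsim1/\beta_0$. Moreover, considering $\beta\ge2\beta_0$ and
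$\beta<2\beta_0$ separately shows that the infimum in $R(W)$ is at least
$u/(2n\beta_0)$. This proves the claim, which bounds the first two terms of
\eqref{eq:pac}.

Let $\beta_j=2^j\beta_0$ until this first reaches $\ell$, and end with
$\infty$. By \eqref{eq:dyadic} at the points $2\beta_j$, the terms of $\Phi$
with $j<J-1$ add up to at most $J+2/\beta_0+4I$. The last term is
$\lesssim1$, and $J\lesssim1/\beta_0+\log\ell$. This gives the general upper
bound.

In the two-valued case, stop doubling at $1$, append $B/2$ if $B\ge4$, and end
with $\infty$. Now $J\lesssim1/\beta_0$. At most two indices have
$\beta_j\ge1$, and both satisfy $L_{\beta_{j+1}}\le W(8\beta_j)$. By
\eqref{eq:dyadic}, their terms are $\lesssim1+I$. Hence
$\varepsilon^*(W)\lesssim R(W)$.

\smallskip\noindent\emph{The lower bound for the confidence term.}
Now let $\beta_0\le1$ be the largest power of two with
$n\beta_0^2W(\beta_0)\le u$. The infimum in $R(W)$ is at most
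$2u/(n\beta_0)$. If $\beta_0=1$, use \eqref{eq:realizable}. Otherwise put
$\beta=2\beta_0$. Take two hypotheses that differ at one point, of mass
$\mu=u/(8n\beta^2)\le W(\beta)$ and with $b(x)=2\beta$, and put the remaining
mass on a noiseless point. The constraint holds by \eqref{eq:profile-check}.
The divergence between the two laws of the sample is
$2n\mu\beta\tanh\beta\le u/4$. Under one of them, the learner has excess risk
at least $\mu\tanh\beta\gtrsim u/(n\beta_0)$ with probability at least
$\frac14e^{-u/4}>\delta$.

\smallskip\noindent\emph{The lower bound for the integral.}
We have $E\gtrsim1$ by \eqref{eq:realizable}. Also
$\log(1+y)\le\log(1+z)+2\log_+\beta$, so replacing $y$ by $z$ in $I$ loses at
most $2$. Lemma~\ref{lem:tree} with $J=1$ and
$M_1=\lfloor e^{10}z(\beta)^{1/3}\rfloor$ gives
\begin{equation}\label{eq:single}
 \frac{1+\log z(\beta)}\beta\lesssim E\qquad\text{whenever }z(\beta)\ge1 .
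\end{equation}
We claim that, for every power of two $Q\ge1$,
\begin{equation}\label{eq:claim}
 \int_0^Q\log(1+z(\beta))\frac{d\beta}{\beta^2}
 \le\sum_{\gamma\le Q}\frac{\log(1+z(\gamma))}\gamma
 \lesssim E+(\log Q)^2,
\end{equation}
where $\gamma$ runs over integer powers of two. The first inequality follows
from monotonicity.

Consider first the terms with $z(\gamma)<1$. Those with $\gamma>1$ add up to
at most one. Let $\gamma'\le1$ be the largest of the other scales. Since
$z(\gamma)\le(\gamma/\gamma')^2$ for $\gamma\le\gamma'$, their terms add up to
at most $2/\gamma'$. Either $\gamma'=1$ or $z(2\gamma')\ge1$, so
$1/\gamma'\lesssim E$ by \eqref{eq:single}.

Let $\gamma_1<\dots<\gamma_q=Q$ be the remaining scales, if there are any. By
\eqref{eq:single}, $1/\gamma_1\lesssim E$. Set $z_0=1$, $z_i=z(\gamma_i)$, and
\[
 \lambda_i=\tfrac13\log(z_i/z_{i-1})\ge0,\qquad
 \theta_i=(1+\gamma_i)(i+\log(1+\gamma_i)).
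\]
Keep the scales with $\lambda_i\ge9\theta_i$. With the branching numbers
$\lfloor e^{\lambda_i}\rfloor$, they satisfy the assumptions of
Lemma~\ref{lem:tree}. Hence
$\sum_i\lambda_i/\gamma_i\lesssim E+\sum_i\theta_i/\gamma_i$. As
$q=1+\log_2(Q/\gamma_1)$,
\[
 \sum_{i=1}^q\frac{\theta_i}{\gamma_i}
 \le\frac4{\gamma_1}+q\bigl(1+q+\log(1+Q)\bigr)
 \lesssim\frac1{\gamma_1}+1+(\log Q)^2 .
\]
Finally, $\log(1+z_i)\le1+3\sum_{l\le i}\lambda_l$, and exchanging the order
of summation gives
\[
 \sum_{i=1}^q\frac{\log(1+z_i)}{\gamma_i}
 \le\frac2{\gamma_1}+6\sum_{i=1}^q\frac{\lambda_i}{\gamma_i}.
\]
This proves \eqref{eq:claim}.

For general $W$, take $\ell\le Q<2\ell$. The integral over $(Q,\infty)$ is at
most $\log(1+n/d)/Q\le1$, so $I\lesssim E+(\log\ell)^2$. In the two-valued
case, take $Q=1$. The integral over $(1,\infty)$ is at most
$\log(1+z(1))+\log(1+z(2B))/B$, which is $\lesssim E$ by \eqref{eq:single} and
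$E\gtrsim1$. Hence $I\lesssim E$, and the proof is complete.
\end{proof}

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

\bibitem{ACSZ} I.~Aden-Ali, Y.~Cherapanamjeri, A.~Shetty, and N.~Zhivotovskiy.
Optimal PAC bounds without uniform convergence. In \emph{FOCS}, 1203--1223, 2023.

\bibitem{BEHW} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Learnability and the Vapnik--Chervonenkis dimension.
\emph{J. ACM}, 36(4):929--965, 1989.

\bibitem{DGL} L.~Devroye, L.~Gy\"orfi, and G.~Lugosi.
\emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{EHKV} A.~Ehrenfeucht, D.~Haussler, M.~Kearns, and L.~Valiant.
A general lower bound on the number of examples needed for learning.
\emph{Inform. and Comput.}, 82(3):247--261, 1989.

\bibitem{GQ} P.~Gao and J.~Qian.
A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.

\bibitem{HLZ} S.~Hanneke, K.~G. Larsen, and N.~Zhivotovskiy.
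Revisiting agnostic PAC learning. In \emph{FOCS}, 1968--1982, 2024.

\bibitem{HS} S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

\bibitem{HWX} S.~Hanneke, H.~Wang, and M.~Xu.
Optimal learning under Tsybakov noise. arXiv:2608.08416, 2026.

\bibitem{Haussler} D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded
Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69(2):217--232, 1995.

\bibitem{KGvE} W.~M. Koolen, P.~Gr\"unwald, and T.~van Erven.
Combining adversarial guarantees and stochastic fast rates in online learning.
In \emph{NeurIPS}, 2016.

\bibitem{Lecue} G.~Lecu\'e.
Optimal rates of aggregation in classification under low noise assumption.
\emph{Bernoulli}, 13(4):1000--1022, 2007.

\bibitem{LHJG} X.~Li, A.~Han, J.~Jiang, and J.~Gao.
Optimistic rates for multiclass PAC learning. arXiv:2608.10869, 2026.

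\bibitem{LRS} T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: localization through offset Rademacher complexity.
In \emph{COLT}, 2015.

\bibitem{MT} E.~Mammen and A.~B. Tsybakov.
Smooth discrimination analysis. \emph{Ann. Statist.}, 27(6):1808--1829, 1999.

\bibitem{MN} P.~Massart and \'E.~N\'ed\'elec.
Risk bounds for statistical learning. \emph{Ann. Statist.}, 34(5):2326--2366, 2006.

\bibitem{MQZ} M.~E. Mathiasen, J.~Qian, and N.~Zhivotovskiy.
An optimal agnostic PAC algorithm. arXiv:2608.06363, 2026.

\bibitem{Tsy04} A.~B. Tsybakov.
Optimal aggregation of classifiers in statistical learning.
\emph{Ann. Statist.}, 32(1):135--166, 2004.

\bibitem{Tsy09} A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{ZH} N.~Zhivotovskiy and S.~Hanneke.
Localization of VC classes: beyond local Rademacher complexities.
\emph{Theoret. Comput. Sci.}, 742:27--49, 2018.

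\bibitem{Zou} L.-Y. Zou.
The optimal sample complexity of agnostic PAC learning for partial concept
classes. arXiv:2611.27946, 2026.

\end{thebibliography}}

\end{document}
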